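# OPTIMAL CONTRACTION RATES FOR NEAREST-SAMPLE ITERATIONS ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial of degree $N$ on $\mathbb S^n$ is to be recovered by a linear iteration which consults, at each point, one sample lying within distance $d$. For $Nd<\pi/2$ the least contraction factor in the uniform norm is shown to be $\sin Nd$, in every dimension, and an explicit iteration attains it. The best constant in the contraction estimate of Ivanov and Petrushev is also determined. On $\mathbb S^2$, their untruncated needlet iteration is proved to converge when $(N_\tau+\frac12)d\le\frac34$, where $N_\tau$ is the degree of the kernel and the cubature is positive, regular and exact to degree $2N_\tau$. On their grid it can fail as soon as $Nd>\pi/4$. For $Nd\le a<\pi/2$, one value can be computed to accuracy $\varepsilon$ from a number of samples that is polynomial in $1/\varepsilon$ and independent of $n$ and $N$. For deterministic algorithms that do not know the sampling partition in advance, polynomial growth is necessary in high dimensions.

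## 1. Introduction

This article concerns the iteration by which Ivanov and Petrushev [7] reconstruct a spherical polynomial from irregular samples. Let $\Pi_N$, $N\ge1$, be the space of real polynomials of degree at most $N$ on $\mathbb S^n$, $n\ge2$, and let $\rho$ be the geodesic distance. A finite sampling set $Y$ is accompanied by a partition $\mathcal A=\{A_y\}_{y\in Y}$ of the sphere with $y\in A_y$, for instance the Voronoi partition. We write $y_x=y$ for $x\in A_y$ and put
$$d=d(\mathcal A):=\sup_x\rho(x,y_x),\qquad \mathcal Eg(x):=g(y_x).$$
Let $\Phi$ be an operator which uses the values on a grid $\mathcal X$, has range in some $\Pi_{N_\tau}$, and reproduces $\Pi_N$. The method of [7], developed there for $n=2$, rests on the relations
$$f-\sum_{k=0}^{m-1}\mathcal R^k\mathcal Ef=\mathcal R^mf\quad(f\in\Pi_N),\qquad \mathcal R:=(\mathcal I-\mathcal E)\Phi,\qquad \|\mathcal R\|\le dN_\tau\|\Phi\|. \tag{1.1}$$
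For the needlet operators considered in [7, Remark 4.4], this gives convergence when $Nd<1/9$. The samples, however, determine $f$ whenever $Nd<\pi/2$. We ask how much of this gap is inherent in the use of one nearby sample per point.

**Problem 1.** Find the least uniform norm of a linear operator $\mathcal R$ for which, with some weight $\omega$,
$$f(x)=\omega(x)f(y_x)+\mathcal Rf(x),\qquad f\in\Pi_N,\ x\in\mathbb S^n. \tag{1.2}$$

**Problem 2.** Keeping the form $\mathcal R=(\mathcal I-\mathcal E)\Phi$, find the least constant that can replace $N_\tau\|\Phi\|$ in (1.1), simultaneously for all partitions.

**Problem 3.** Find how large $Nd$ may be if the needlet iteration itself is to converge.

For every partition with $Nd<\pi/2$, the answer to Problem 1 is $\sin Nd$ (Theorem 2.1). The optimal iteration is obtained from the following rule:

*Multiply the sample by $\cos N\rho(x,y_x)$, and take the correction from the great circle through $x$ and $y_x$.*

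The answer to Problem 2, as an infimum over all grids and degrees $N_\tau$, is $\lambda_nN$, where $\lambda_2=4/\pi$ and $\lambda_n\sim\sqrt{2n/\pi}$ (Theorem 3.1). The constant used in [7, Remark 4.4] is about $8.5N$.

We solve Problem 3 only up to a gap of five percent. Consider the product grid on $\mathbb S^2$ with $2N$ Gaussian latitudes and $4N$ longitudes used in [7]. If $a<3/4$, the cutoff is sufficiently narrow and $N$ is large, then the untruncated iteration converges uniformly whenever $Nd\le a$ (Theorem 4.2). For $a>\pi/4$ no choice of $\Phi$ on this grid has that property (Proposition 4.3).

The solution of Problem 1 needs no grid. For $Nd\le a<\pi/2$ it leads to an evaluation algorithm whose number of samples depends on neither the dimension nor the degree (Theorem 5.1). Theorem 5.2 is a lower bound of the same polynomial type.

Let us describe the related work. The constant $\pi/2$ goes back to Beurling. A short proof of his theorem in $\mathbb R^n$ is given in [11], and Marcinkiewicz–Zygmund inequalities on spheres under the same condition are proved in [10]. These results imply that least squares methods converge, but they give no explicit rate. Nearest-sample iterations are due to Feichtinger and Gröchenig, see [3, 5]. On the line, the Voronoi iteration contracts in $L^2$ with factor $2Nd/\pi$ [5]. In several variables, the explicit $L^2$ estimates that we know come from Taylor expansions and require at least that $Nd<\ln2$ [1, 5]. On $\mathbb S^2$, the sufficient condition of [9] reads $Nd<1/308$, as recorded in [7]. We are not aware of an earlier explicit iteration of this kind that reaches $\pi/2$ in more than one dimension.

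Several of our tools are classical. Lemma 2.1 is a variant of M. Riesz's interpolation formula [12], and $\lambda_n$ is the projection constant of Euclidean space [6, 13]. Theorem 4.1 is modeled on the theorems of Duffin and Eachus [2] and of Kadec [8], whose constants are $\ln 2$ and $\pi/4$ in our normalization. The random walk in §5 is the von Neumann–Ulam device [4].

Problems 1, 2 and 3 occupy §2, §3 and §4, respectively, and §5 deals with complexity.

Norms without a subscript are uniform norms on bounded functions, or the corresponding operator norms. The norm $\|\cdot\|_2$ refers to normalized surface measure. The letter $C$ stands for a positive constant whose value may change.

## 2. The optimal nearest-sample iteration

### 2.1. An interpolation formula.

For $k=1,\dots,2N$ set
$$t_k:=\frac{(2k-1)\pi}{2N},\qquad b_k(s):=(-1)^{k+1}\frac{\cos Ns\,\sin(s/2)}{2N\sin(t_k/2)\sin((t_k-s)/2)}.$$

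**Lemma 2.1.** *Every trigonometric polynomial $T$ of degree at most $N$ satisfies*
$$T(s)=T(0)\cos Ns+\sum_{k=1}^{2N}b_k(s)T(t_k). \tag{2.1}$$
*If $0\le s<\pi/(2N)$, then*
$$\sum_k|b_k(s)|=\sin Ns,\qquad \sum_k|b_k(s)|^{2/3}\le12. \tag{2.2}$$

*Proof.* The functions $\cos Ns,b_1,\dots,b_{2N}$ are trigonometric polynomials of degree at most $N$. They form the Lagrange basis for the nodes $0,t_1,\dots,t_{2N}$, which gives (2.1). For $0<s<t_1$ the sign of $b_k(s)$ is $(-1)^{k+1}=\sin Nt_k$. The first part of (2.2) is therefore (2.1) for $T(t)=\sin Nt$.

Put $j=\min\{k,2N+1-k\}$. If $k\ne1$, both sines in the denominator of $b_k(s)$ are at least $j/(2N)$, while $\sin(s/2)\le\pi/(4N)$. Since also $|b_1(s)|\le1$, we have $|b_k(s)|\le2/j^2$ for all $k$. Finally, $2\cdot2^{2/3}\zeta(4/3)<12$. □

### 2.2. Solution of Problem 1.

Assume $Nd<\pi/2$. Let $s_x:=\rho(x,y_x)$, and let $\gamma_x$ be a unit speed great circle with $\gamma_x(0)=y_x$ and $\gamma_x(s_x)=x$. Define
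$$\mathcal Cg(x):=g(y_x)\cos Ns_x,\qquad \mathcal Sg(x):=\sum_{k=1}^{2N}b_k(s_x)\,g(\gamma_x(t_k)).$$
When $s_x=0$ all $b_k(s_x)$ vanish, so the choice of $\gamma_x$ is immaterial.

**Theorem 2.1.** *Let $a:=Nd<\pi/2$.*

(a) *We have $f=\mathcal Cf+\mathcal Sf$ for $f\in\Pi_N$, and $\|\mathcal S\|=\sin a$. Consequently,*
$$\Big\|f-\sum_{k=0}^{m-1}\mathcal S^k\mathcal Cf\Big\|\le(\sin a)^m\|f\|,\qquad f\in\Pi_N,\ m\ge1.$$

(b) *For arbitrary data $g:Y\to\mathbb R$ and every $m\ge 1$,*
$$\Big\|\sum_{k=0}^{m-1}\mathcal S^k\mathcal Cg\Big\|\le B(a)\max_Y|g|,\qquad B(a):=\frac{\cos a}{1-\sin a}=\frac{1+\sin a}{\cos a}.$$

(c) *Every pair $(\omega,\mathcal R)$ obeying (1.2) has $\|\mathcal R\|\ge\sin a$. If $\omega\equiv1$, then $\|\mathcal R\|\ge2\sin(a/2)$.*

*Proof.* The restriction of $f\in\Pi_N$ to a great circle is a trigonometric polynomial of degree at most $N$. Hence Lemma 2.1 gives $f=\mathcal Cf+\mathcal Sf$ and $\|\mathcal S\|\le\sin a$. Iterating the identity shows that the error in (a) is $\mathcal S^mf$.

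For (b), let $\max_Y|g|\le1$. The partial sums satisfy $F_0=0$ and $F_{m+1}=\mathcal Cg+\mathcal SF_m$. If $\|F_m\|\le B(a)$, then
$$|F_{m+1}(x)|\le\cos Ns_x+B(a)\sin Ns_x\le B(a),$$
because $B(Ns_x)\le B(a)$. The claim follows by induction.

For (c), fix $x$ and $\alpha\in\mathbb R$, and consider
$$f(z)=\operatorname{Im}\Big(e^{-i\alpha}\big(z\cdot\gamma_x(0)+i\,z\cdot\gamma_x'(0)\big)^N\Big).$$
Then $f\in\Pi_N$, $\|f\|=1$ and $f(\gamma_x(t))=\sin(Nt-\alpha)$. With $\alpha=0$, (1.2) gives $\mathcal Rf(x)=\sin Ns_x$. With $\omega\equiv1$ and $\alpha=Ns_x/2$, it gives $\mathcal Rf(x)=2\sin(Ns_x/2)$. Taking the supremum over $x$ proves (c), and also the equality $\|\mathcal S\|=\sin a$. □

**Remark 2.1.** The constant $\pi/2$ cannot be increased for any method. The zero set of $\operatorname{Im}(x_1+ix_2)^N$ has covering radius $\pi/(2N)$, so it contains finite sets $Y$ with $Nd$ arbitrarily close to $\pi/2$. The weight is also needed: by (c), no operator with $\omega\equiv1$ is a contraction when $\pi/3\le Nd<\pi/2$.

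**Remark 2.2.** The construction applies to bounded functions on $\mathbb R^n$ with spectrum in a symmetric convex body $\Omega$. One takes $N=1$ and $\rho(x,y)=\max_{v\in\Omega}v\cdot(x-y)$, and replaces great circles by lines. The analogue of (2.1) is the cardinal series of $(T(s)-T(0)\cos s)/s$, namely
$$T(s)=T(0)\cos s+\sum_{k\in\mathbb Z}(-1)^{k+1}\frac{s\cos s}{t_k(t_k-s)}\,T(t_k),\qquad t_k=(k-\tfrac12)\pi.$$
The signs alternate as before, so (a) and (b) keep their proofs.

### 2.3. Iteration on a grid.

The algorithm of [7] stores a matrix whose row $\xi\in\mathcal X$ is determined by $\xi$ and $y_\xi$. Theorem 2.1 has a counterpart in this format.

**Corollary 2.2.** *Let $\mathcal X$ be a finite set of covering radius $h$, and let $N(d+h)<\pi/2$. There is a matrix $V$, whose row $\xi$ depends on the partition only through $y_\xi$, such that $f=\mathcal Cf+Vf$ on $\mathcal X$ for all $f\in\Pi_N$ and*
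$$\|V\|\le\frac{\sin Nd}{\cos Nh}<1.$$

*Proof.* By M. Riesz's lemma [12], a real trigonometric polynomial of degree at most $N$ with $T(0)=\|T\|$ satisfies $T(t)\ge\|T\|\cos Nt$ for $|t|\le\pi/(2N)$. Apply this on the great circle joining a maximum point of $|f|$ to its nearest node. It gives $\|f\|\cos Nh\le\max_{\mathcal X}|f|$. The functional $f|_{\mathcal X}\mapsto\mathcal Sf(\xi)$ therefore has norm at most $\sin Nd/\cos Nh$. Take a norm preserving extension to $\ell^\infty(\mathcal X)$ as row $\xi$. □

The constant $\pi/2$ is sharp here too. This follows from Proposition 4.3 below, applied to grids with $4N$ longitudes and increasingly dense latitudes, for which $Nh\to\pi/4$.

## 3. Reproducing operators: The best constant

Let $\mathcal P_N$ be the class of operators $\Phi g=\sum_{\xi\in\mathcal X}g(\xi)\phi_\xi$ which reproduce $\Pi_N$, where $\mathcal X$ is any finite set and the $\phi_\xi$ are polynomials of any degree. Denote by $\mathbb E$ the mean over the unit vectors $u$ of an $n$-dimensional Euclidean space, and put
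$$\lambda_n:=n\,\mathbb E|u_1|=\frac{n\,\Gamma(n/2)}{\sqrt\pi\,\Gamma((n+1)/2)}.$$

**Theorem 3.1.** *For all $n\ge2$ and $N\ge1$,*
$$\inf_{\Phi\in\mathcal P_N}\ \sup_{\mathcal A}\ \frac{\|(\mathcal I-\mathcal E)\Phi\|}{d(\mathcal A)}=\lambda_nN.$$

*Proof.* Any two points $x\ne y$ occur as $y=y_x$ in a partition with $d(\mathcal A)=\rho(x,y)$. Indeed, take the Voronoi partition of a fine net which contains $y$ but not $x$, and reassign $x$. The inner supremum is thus equal to
$$\Lambda(\Phi):=\sup_{\|g\|\le1}\|\nabla\Phi g\|.$$

We begin with the lower bound. Fix $x$. For $v\perp x$ let $f_v(z):=U_{N-1}(x\cdot z)\,v\cdot z$, where $U_{N-1}$ is the Chebyshev polynomial of the second kind. For unit vectors $u\perp x$ we have
$$f_v(x\cos t+u\sin t)=(u\cdot v)\sin Nt.$$
Hence $\nabla f_v(x)=Nv$, and $f_v(\xi)=m_\xi\cdot v$ with vectors $m_\xi\perp x$ of length at most 1.

Put $p_\xi=\nabla\phi_\xi(x)$. Since $\Phi f_v=f_v$, we get $\sum_\xi(m_\xi\cdot v)p_\xi=Nv$. Taking the trace yields $\sum_\xi|p_\xi|\ge nN$. Therefore
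$$\Lambda(\Phi)\ge\mathbb E\sum_\xi|u\cdot p_\xi|=\mathbb E|u_1|\sum_\xi|p_\xi|\ge\lambda_nN.$$

For the upper bound, differentiate (2.1) at $s=0$ to obtain Riesz's formula
$$T'(0)=\sum_{k=1}^Nr_k\big(T(t_k)-T(-t_k)\big),\qquad r_k=\frac{(-1)^{k+1}}{4N\sin^2(t_k/2)},\qquad\sum_{k=1}^N|r_k|=\frac N2. \tag{3.1}$$
With $\sigma$ the surface measure, define for continuous $g$
$$\Psi g(x):=\sum_{k=1}^N\frac{2nr_k}{|\mathbb S^{n-1}|\sin^{n-1}t_k}\int_{\rho(x,z)\le t_k}g(z)\,d\sigma(z)+c\int_{\mathbb S^n} g\,d\sigma,$$
where $c$ is chosen so that $\Psi1=1$.

Rotate a cap so that its center $x$ moves with velocity $v$. The boundary point $x\cos t+u\sin t$ then has outward normal velocity $u\cdot v$. It follows that $\Psi g\in C^1$ and
$$\nabla\Psi g(x)=2n\sum_{k=1}^Nr_k\,\mathbb E\big[u\,g(x\cos t_k+u\sin t_k)\big].$$
In particular, $\Lambda(\Psi)\le\lambda_nN$. For $f\in\Pi_N$, (3.1) turns the right-hand side into $n\,\mathbb E[u\,(u\cdot\nabla f(x))]=\nabla f(x)$. Moreover $\Psi$ preserves means, because its kernel is symmetric and $\Psi1=1$. Thus $\Psi f=f$.

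It remains to discretize $\Psi$. Let $\epsilon>0$, and let $\{\chi_\xi\}$ be a finite, nonnegative, continuous partition of unity with each $\chi_\xi$ supported near $\xi$. Approximate each $\Psi\chi_\xi$ in $C^1$ by a polynomial $\phi_\xi$, and put $\Phi_1g=\sum_\xi g(\xi)\phi_\xi$. If the supports are small enough and the approximations are close enough, then
$$\Lambda(\Phi_1)\le\lambda_nN+\epsilon,\qquad \|\nabla(f-\Phi_1f)\|\le\epsilon\|f\|\quad(f\in\Pi_N).$$
Let $P$ be a fixed Lagrange interpolation projection onto $\Pi_N$. Then $\Phi:=\Phi_1+(\mathcal I-\Phi_1)P$ belongs to $\mathcal P_N$, and $\Lambda(\Phi)\le\lambda_nN+\epsilon(1+\|P\|)$. □

## 4. The needlet iteration: Range of convergence

In this section $n=2$. The iteration can converge even when $\mathcal R$ is not a contraction in the uniform norm. We first estimate it in the norm
$$\|g\|_w:=\Big(\sum_{\xi\in\mathcal X}w_\xi|g(\xi)|^2\Big)^{1/2},$$
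where $w_\xi>0$ are the weights of a cubature formula for normalized surface measure. Set
$$\kappa(a):=a+\frac{a^2}2-\frac{a^3}{12}.$$
This function increases on $[0,1]$, and $\kappa(3/4)=255/256$.

### 4.1. An inequality of Kadec type.

**Theorem 4.1.** *Let $M\ge2$, and let the cubature be exact on $\Pi_{2M}$. Suppose that $\rho(\xi,y_\xi)\le d$ for all $\xi\in\mathcal X$ and that $0<a:=(M+\frac12)d\le1$. Then*
$$\Big(\sum_\xi w_\xi|f(y_\xi)-f(\xi)|^2\Big)^{1/2}\le\kappa(a)\|f\|_2,\qquad f\in\Pi_M.$$

*Proof.* Put $\mu_{\ell,k}=(\ell+k)!/(\ell-k)!$ for $0\le k\le\ell$, and $\mu_{\ell,k}=0$ for $k>\ell$. Then $\mu_{\ell,1}=\ell(\ell+1)$ and $\mu_{\ell,k}\le\mu_{\ell,1}^k$. In colatitude $t$ and longitude $\phi$, the orthonormal spherical harmonics are $Y_{\ell,k}=\sqrt{2\ell+1}\,p_{\ell,|k|}(t)e^{ik\phi}$. By the hypergeometric series for the associated Legendre functions,
$$p_{\ell,k}(t)=\sqrt{\mu_{\ell,k}}\,\tan^k\frac t2\,\sum_{j\ge0}\frac{(-1)^j\mu_{\ell,j}}{j!\,(j+k)!}\sin^{2j}\frac t2. \tag{4.1}$$

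Let $f=\sum_{\ell\le M}f_\ell$ be the decomposition into spherical harmonics. For $R\in SO(3)$ define
$$D_kf(R):=\sum_{\ell\ge|k|}\sqrt{2\ell+1}\,\langle f_\ell\circ R,Y_{\ell,k}\rangle .$$
The function $|D_kf|^2$ is a combination of matrix coefficients of representations of degree at most $2M$. It is unchanged when $R$ is multiplied on the right by a rotation about the north pole $e_3$. Hence it is a polynomial of degree at most $2M$ in $Re_3$.

Choose $R_\xi$ with $R_\xi e_3=\xi$ such that $R_\xi^{-1}y_\xi$ has longitude 0, and put $s_\xi=\rho(\xi,y_\xi)$. Exactness of the cubature and Schur's orthogonality relations give
$$\sum_\xi w_\xi|D_kf(R_\xi)|^2\le\|f\|_2^2, \tag{4.2}$$
while the expansion of $f\circ R_\xi$ gives
$$f(y_\xi)=\sum_{k\in\mathbb Z}\sum_\ell p_{\ell,|k|}(s_\xi)D_kf_\ell(R_\xi). \tag{4.3}$$

Say that a function $H(t,\ell)$ on $[0,d]\times\{0,\dots,M\}$ has *size* at most $A$ if $H(t,\ell)=X(t)\cdot Z(\ell)$ for vectors with $\sup|X|\sup|Z|\le A$. Apply the Cauchy–Schwarz inequality, and then (4.2) to each polynomial $\sum_\ell Z_i(\ell)f_\ell$. This shows that for such $H$,
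$$\Big(\sum_\xi w_\xi\Big|\sum_\ell H(s_\xi,\ell)D_kf_\ell(R_\xi)\Big|^2\Big)^{1/2}\le A\|f\|_2.$$
Insert (4.1) in (4.3). The term $(k,j)=(0,0)$ is $f(\xi)$. It therefore suffices to divide the other terms into groups, each with a fixed $k$, whose sizes total at most $\kappa(a)$.

Write $\nu=M+\frac12$, $\beta=a/2$, $z=d/2$ and $c=\cos^2z$. Since $z\le1/(2\nu)$,
$$M(M+1)=\nu^2-\tfrac14\le\nu^2(1-z^2)\le\nu^2c.$$
Consequently the quantities
$$u(\ell):=\frac{\sqrt{\mu_{\ell,1}}}{\nu\cos z},\qquad v(t):=\frac{\nu\sin(t/2)}\beta$$
lie in $[0,1]$, and
$$\sqrt{\mu_{\ell,1}}\tan\frac t2\le\beta uv,\qquad \mu_{\ell,1}\sin^2\frac t2=c\beta^2u^2v^2.$$
The term $(k,j)$ is a function of $t$ times a function of $\ell$, and has size at most $\beta^{|k|+2j}/(j!\,(j+|k|)!)$. These bounds, summed over $(k,j)\ne(0,0)$, give $e^a-1$.

We improve this by pairing terms of opposite sign. If $0\le\epsilon\le1/8$ and $X,Z$ are scalar functions with $|X|\le v$ and $|Z|\le u$, then
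$$XZ(1-\epsilon u^2v^2)\ \text{ has size at most }\ 1-\epsilon. \tag{4.4}$$
To see this, use the factorization
$$(1-\epsilon)(1-\epsilon u^2v^2)=(1-\epsilon u^2)(1-\epsilon v^2)-\epsilon(1-u^2)(1-v^2).$$
With $r=1-u^2$ we have
$$u^2\big[(1-\epsilon u^2)^2+\epsilon r^2\big]\le(1-r)\big[(1-\epsilon)^2+3\epsilon r\big]\le(1-\epsilon)^2,$$
and the same holds for $v$. This proves (4.4).

For $|k|=1,2$, the terms $j=0,1$ add up to $\beta^{|k|}/|k|!$ times an expression of the form (4.4) with $\epsilon=c\beta^2/(|k|+1)$. These four pairs lower the total by $(1+c)(a^3/8+a^4/48)$.

For $k=0$ we use $\mu_{\ell,2}=\mu_{\ell,1}(\mu_{\ell,1}-2)$. The terms $j=1,2$ add up to
$$-c\beta^2u^2v^2\Big(1-\frac{c\beta^2}4u^2v^2\Big)-\frac12\mu_{\ell,1}\sin^4\frac t2 .$$
This pair lowers the total by at least $(1+c)a^4/64-a^4/(32\nu^2)$.

Finally, $\nu\ge5/2$, $c\ge1-a^2/25$ and $\sum_{j\ge5}a^j/j!\le a^4/100$. The total is therefore at most
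$$e^a-1-\Big(2-\frac{a^2}{25}\Big)\Big(\frac{a^3}8+\frac{7a^4}{192}\Big)+\frac{a^4}{200}\le\kappa(a)+a^4\Big(-\frac1{32}+\frac1{100}+\frac1{150}+\frac1{200}\Big)\le\kappa(a).\qquad\square$$

### 4.2. Uniform convergence.

Let $\varphi\in C^\infty$ satisfy $0\le\varphi\le1$, with $\varphi=1$ on $[0,1]$ and $\varphi=0$ on $[1+\tau,\infty)$. The needlet operator of [7] is
$$\Phi_Ng(x)=\sum_\xi w_\xi\mathcal K_N(x\cdot\xi)g(\xi),\qquad\mathcal K_N=\sum_\ell\varphi(\ell/N)(2\ell+1)P_\ell,$$
where $P_\ell$ are the Legendre polynomials. Its range lies in $\Pi_{N_\tau}$ with $N_\tau=\lceil(1+\tau)N\rceil-1$. We use the standard localization estimate (see [7, (2.10)])
$$|\mathcal K_N(x\cdot y)|\le CN^2(1+N\rho(x,y))^{-5}. \tag{4.5}$$
We also assume the following regularity condition, which holds for the regular point sets of [7]:
$$\sum_{\rho(x,\xi)\le r}w_\xi\le c_0r^2,\qquad x\in\mathbb S^2,\ r\ge1/N. \tag{4.6}$$

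**Theorem 4.2.** *Let $N\ge2$. Suppose that the cubature is exact on $\Pi_{2N_\tau}$ and obeys (4.6), and that $a:=(N_\tau+\frac12)d\le\frac34$. Put $\mathcal R=(\mathcal I-\mathcal E)\Phi_N$ and $q=\kappa(a)<1$. Then*
$$\Big\|f-\sum_{k=0}^{m-1}\mathcal R^k\mathcal Ef\Big\|\le Cm\,q^{m-2}\|f\|,\qquad f\in\Pi_N,\ m\ge1,$$
*where $C$ depends only on $\varphi$ and $c_0$.*

*Proof.* Restriction to $\mathcal X$ is an isometry from $(\Pi_{N_\tau},\|\cdot\|_2)$ into $\ell^2(w)$. The operator $\Phi_N$ is the adjoint of this isometry followed by the multiplier $\varphi(\ell/N)$. Hence $\|\Phi_Ng\|_2\le\|g\|_w$.

On the grid, $\mathcal R$ acts by the matrix $V$ with entries
$$v_{\xi,\eta}=w_\eta\big(\mathcal K_N(\xi\cdot\eta)-\mathcal K_N(y_\xi\cdot\eta)\big).$$
By Theorem 4.1, $V$ has norm at most $q$ on $\ell^2(w)$. By (4.5) and $Nd\le1$,
$$|v_{\xi,\eta}|\le Cw_\eta N^2(1+N\rho(\xi,\eta))^{-5}.$$

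Fix $x\in\mathbb S^2$ and $0<\epsilon\le1$, and let $W(\xi)=(1+\epsilon N\rho(\xi,x))^{-2}$. Then
$$|W(\xi)/W(\eta)-1|\le\epsilon(1+N\rho(\xi,\eta))^2.$$
By Schur's test and (4.6), $WVW^{-1}-V$ has norm at most $C\epsilon$ on $\ell^2(w)$. Summation over dyadic annuli, with (4.5), (4.6) and the Cauchy–Schwarz inequality, also gives
$$\|W\|_w\le\frac C{\epsilon N},\qquad|\Phi_Ng(x)|\le CN\|Wg\|_w.$$
Combining these estimates we obtain
$$|\Phi_NV^{m-1}f(x)|\le C\epsilon^{-1}(q+C\epsilon)^{m-1}\|f\|.$$
Choose $\epsilon=q/m$. The error to be estimated is $\mathcal R^mf=(\mathcal I-\mathcal E)\Phi_NV^{m-1}f$, so the theorem follows. □

The grid with $2N$ Gaussian latitudes and $4N$ longitudes is exact to degree $4N-1$. Theorem 4.2 thus applies to it for every $0<\tau\le1$. It covers neither the choice $\tau=2$ on this grid nor the truncated two-grid variant in [7, §4.3].

### 4.3. Failure of convergence.

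**Proposition 4.3.** *Let $\mathcal X$ be a finite subset of the meridians $\phi=j\pi/(2N)$, $0\le j<4N$, containing a point other than the poles. For every $\epsilon>0$ there are a finite set $Y$, whose Voronoi partition has $d<\pi/(4N)+\epsilon$, and a polynomial $f\in\Pi_N$, such that $f(y_\xi)=0$ for all $\xi\in\mathcal X$ but $f|_{\mathcal X}\ne0$.*

*Proof.* In colatitude $\theta$ and longitude $\phi$, take $f=\sin^N\theta\,\cos(N\phi-\pi/4)$. It is nonzero at all nodes other than the poles.

Let $\mathcal G$ be the union of the $4N$ meridians lying midway between the given ones. The covering radius of $\mathcal G$ is $\pi/(4N)$, and $f$ vanishes on every second meridian of $\mathcal G$. Each node other than a pole has exactly two nearest points in $\mathcal G$, one on either side. Exactly one of them is a zero of $f$.

Choose a sufficiently dense finite set $Y\subset\mathcal G$ which contains the poles and these zeros, and which omits the other nearest points. Then the sample nearest to each node is a zero of $f$. □

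For this $f$ and any $\Phi$ based on $\mathcal X$, all the partial sums in (1.1) vanish on $\mathcal X$, so they do not converge to $f$. The same example shows that $\kappa$ in Theorem 4.1 cannot be replaced by a function that is less than 1 beyond $a=\pi/4$. We do not know the exact threshold between $3/4$ and $\pi/4$.

## 5. Evaluation algorithm and its complexity

A *query* at a point $z\in\mathbb S^n$ returns $y_z$ and $f(y_z)$. An algorithm knows $n$, $N$ and a bound for $d$, and it obtains all other information from queries. We count only queries, and not the work needed to locate $y_z$.

### 5.1. The algorithm.

**Theorem 5.1.** *For $0<a<\pi/2$ there are constants $C$ and $\gamma$, depending only on $a$, with the following properties. Let $Nd\le a$, $f\in\Pi_N$, $x\in\mathbb S^n$ and $0<\varepsilon<1$.*

(a) *A deterministic algorithm computes $f(x)$ with error at most $\varepsilon\|f\|$ from at most $C\varepsilon^{-\gamma}$ queries.*

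(b) *A randomized algorithm computes $f(x)$ with root mean square error at most $\varepsilon\|f\|$ from an expected number of at most $C\varepsilon^{-2}$ queries.*

*Proof.* (a) For $p=1-\vartheta/3$ with $0<\vartheta<1$, Hölder's inequality and (2.2) give
$$\sum_k|b_k(s_z)|^p\le Q:=(\sin a)^{1-\vartheta}12^\vartheta .$$
Fix $\vartheta$ so small that $Q<1$, and let $\eta=\varepsilon^{1/(1-p)}$.

Start from the single unknown term $1\cdot f(x)$. Whenever an unknown term $cf(z)$ has $|c|\ge\eta$, query $z$ and replace the term by
$$c\,f(y_z)\cos Ns_z+\sum_kc\,b_k(s_z)f(\gamma_z(t_k)).$$
The first summand is now known. The sum of $|c|^p$ over the terms of generation $j$ is at most $Q^j$. Hence there are at most $\eta^{-p}/(1-Q)$ queries.

No replacement increases the sum of $|c|^p$ over the unknown terms, which starts at 1. At termination these terms therefore satisfy $\sum|c|\le\eta^{1-p}=\varepsilon$. Output the sum of the known terms.

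(b) Start a walk at $x$ with sign $+1$. At the current point $z$, make a query and proceed as follows.

1. With probability $|b_k(s_z)|$, move to $\gamma_z(t_k)$ and multiply the sign by $(-1)^{k+1}$.
2. With the remaining probability $1-\sin Ns_z$, stop and output the sign times $B(Ns_z)f(y_z)$.

The expected number of queries is at most $1/(1-\sin a)$, and the output is bounded by $B(a)\|f\|$. Its mean is $\sum_j\mathcal S^j\mathcal Cf(x)=f(x)$. Average $\lceil B(a)^2\varepsilon^{-2}\rceil$ independent runs. □

### 5.2. A lower bound.

On $\mathbb S^2$, the cost per grid point in [7] is a power of $\ln(1/\varepsilon)$. In our query model no deterministic bound of that kind can be independent of the dimension, even for quadratic polynomials. The partitions below need not be Voronoi partitions.

**Theorem 5.2.** *Let $m\ge1$, $n\ge2m$, $0<\delta<\pi/2$ and $s=\sin\delta$. For every deterministic algorithm which approximates $f(x)$ by at most $m$ adaptive queries, there are a partition with $d(\mathcal A)\le\delta$ and a polynomial $f\in\Pi_2$ with $\|f\|\le1$ for which the error is at least*
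$$\frac{s^2}2\,(m+1)^{-1-\ln(2/s^2)}.$$

*Proof.* A query at a previously queried or returned point will be answered with the sample already assigned to it. We may thus assume that the algorithm makes exactly $m$ queries $z_1,\dots,z_m$, each at a new point. Answer the $j$th with the value 0 and the point
$$y_j=z_j\cos\delta+e_j\sin\delta,$$
where $e_j$ is a unit vector orthogonal to $x,z_1,\dots,z_j,y_1,\dots,y_{j-1}$.

These answers come from an admissible partition. To obtain it, add to the $y_j$ a fine net avoiding the $z_j$, form the Voronoi partition, and reassign each $z_j$ to $y_j$.

Put $y_0=x$. Each $y_j$ is at distance at least $s$ from the span of its predecessors. So any $r$ of these vectors have Gram determinant at least $s^{2r}$.

Let $E$ be the maximum of $f(x)$ over quadratic forms $f$ with $\|f\|\le1$ that vanish at $y_1,\dots,y_m$. The algorithm cannot distinguish $f$ from $-f$, so its error is at least $E$ for one of them. By duality between the operator norm and the trace norm,
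$$E=\Big\|\sum_{j=0}^mc_jy_jy_j^T\Big\|_{\rm tr}$$
for some real coefficients with $c_0=1$.

Arrange the $|c_j|$ as $\alpha_1\ge\dots\ge\alpha_{m+1}$, and put $G_r=(\alpha_1\cdots\alpha_r)^{1/r}$. Consider the sum of the $r$ terms with the largest coefficients. On the span of their vectors, its determinant has modulus at least $(s^2G_r)^r$. The inequality of the means, applied to its singular values, gives
$$rs^2G_r\le E+\sum_{j>r}\alpha_j. \tag{5.1}$$

Let $p=2+\ln(2/s^2)$, and choose $r$ to maximize $r^pG_r$. Then $r^pG_r\ge G_1\ge1$. For $j>r$ we have
$$G_r^r\alpha_j^{j-r}\le G_j^j\le G_r^j(r/j)^{pj}.$$
Since $\frac j{j-r}\ln\frac jr\ge\max\{1,\ln\frac jr\}$, it follows that
$$\alpha_j\le G_r(r/j)^{pj/(j-r)}\le G_re^{2-p}(r/j)^2.$$
Hence $\sum_{j>r}\alpha_j\le\frac12rs^2G_r$. Now (5.1) yields
$$E\ge\tfrac12s^2rG_r\ge\tfrac12s^2(m+1)^{1-p}.\qquad\square$$

**Remark 5.1.** The first $k$ terms of the series in Theorem 2.1 require at most $(2N)^k$ queries and leave an error of at most $(\sin Nd)^k\|f\|$. Thus for fixed $N\ge2$ and small $d$, the best deterministic error after $m$ queries, in the worst case over dimensions and partitions, lies between two negative powers of $m$. Both exponents are of order $\ln(1/d)$.
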